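# ONE FIXED LABEL CAN RAISE THE ERROR TOLERANCE OF DIFFUSION SAMPLING BY NEARLY √d

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Divide-and-conquer diffusion models (DC-DPM) split the data into classes and either fix one label for the whole reverse process or redraw it at each step. Their convergence theory shows no advantage for either choice. We prove that a fixed label can change how much network error a sampler tolerates by nearly the largest possible factor. For every $\gamma>0$ and all large even $d$, we construct bounded distributions on $\mathbb R^d$ that are $c_\gamma\sqrt d$ apart in Wasserstein distance, although their denoisers differ by at most $d^\gamma$ at **every input and every noise level**. No algorithm can sample all of them from such a denoiser, even with unlimited queries. With one fixed binary label, the unmodified DC-DPM sampler tolerates uniform errors of order $\sqrt d$ on the same data, in a number of steps independent of $d$. Redrawing the label loses this advantage in the small-step limit, for every partition. Finally, for any two equally likely bounded classes with Lipschitz denoisers, we show that the error at which the continuous unconditional sampler loses a class is of the order of the distance between the class means, up to an additive $\tilde O(d^{1/4})$. All negative results concern worst-case errors.

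## 1 INTRODUCTION

Diffusion models (Ho et al., 2020) usually generate better samples when they are conditioned on a partition of the data, even one found by clustering (Bao et al., 2022b). DC-DPM (Anonymous) learns one reverse kernel per class and merges the kernels in two ways. The *fixed class* sampler (FC) draws a label once. The *label diffusion* sampler (LD) redraws it at each step. Both converge for any partition, but neither bound improves on the bound for a single Gaussian kernel. In the reported image experiments, however, FC is consistently better than LD, even at 1000 steps. This suggests that the partition affects sensitivity to network error as well as discretization error.

General convergence theorems require the Euclidean norm of the denoiser error to be small (Chen et al., 2023; Benton et al., 2024). For data with $d$ coordinates of unit size, this means an error below $d^{-1/2}$ per coordinate. We ask whether a partition can make a constant error per coordinate sufficient, and whether a better unconditional algorithm could do the same.

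We show that a partition can do this on data where no unconditional algorithm can.

1. There are bounded distributions that no algorithm can sample from an unconditional denoiser with uniform error $d^\gamma$. Adding estimates of coordinatewise posterior variances and higher moments does not help (Proposition 1). Mixtures of centered isotropic Gaussians show the same failure at error $d^{1/4+\gamma}$ (Proposition 2).
2. For a family of mixtures of two product distributions with known equal weights, a constant error per coordinate forces exponentially many unconditional queries (Proposition 3).
3. On both bounded families, FC with two classes tolerates a constant error per coordinate in a dimension-free number of steps (Corollary 2). The resulting factor $d^{1/2-\gamma}$ is optimal up to $\gamma$ (Corollary 3).
4. As the step size vanishes, LD inherits every failure of unconditional DDPM, whatever the partition (Proposition 5).
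5. For any two equally likely bounded classes with Lipschitz denoisers, the continuous unconditional sampler preserves the class proportions under small per-coordinate errors when the class means are order $\sqrt d$ apart. It can lose a class when they are much closer (Proposition 6).

The Appendix contains all proofs.

## 2 BACKGROUND: DIVIDE-AND-CONQUER SAMPLERS

### 2.1 DENOISERS AND TRANSITION KERNELS

Let $Y\sim\mu$. We write a noisy point $x=\alpha Y+\varsigma\xi$, with $\xi\sim\mathcal N(0,I)$, in the coordinates $t=\alpha^2/\varsigma^2$ and $z=\alpha x/\varsigma^2$. Thus $t$ is the signal-to-noise ratio and $z=tY+\sqrt t\,\xi$. Define

$$F_\mu(z,t)=\log\int e^{\langle z,y\rangle-t|y|^2/2}\mu(dy),\qquad m_\mu=\nabla_zF_\mu,\qquad \Sigma_\mu=\nabla_z^2F_\mu .$$

The *denoiser* $m_\mu$ is the posterior mean of $Y$, and $\Sigma_\mu$ is the posterior covariance. Let $m^{[j]}_\mu$ be the vector of posterior moments $(\mathbb E[Y_i^j\mid z])_{i\le d}$. We call $\mu$ *$\Lambda$-smooth* if $\Sigma_\mu\preceq\Lambda I$ everywhere, that is, if its denoiser is $\Lambda$-Lipschitz in $z$.

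Fix a final ratio $\Gamma\ge1$ and $T$ steps of length $\Delta=\Gamma/T$. In these coordinates the Gaussian reverse kernel is

$$Z_0=0,\qquad Z_{i+1}=Z_i+\Delta u_i+\sqrt\Delta\,\xi_i .\tag{1}$$

The output is $Z_T/\Gamma$. Its target is $\mu*\mathcal N_\Gamma$, where $\mathcal N_\Gamma=\mathcal N(0,I/\Gamma)$.

### 2.2 MERGING STRATEGIES

A partition is a label $l\in\{1,\dots,L\}$ jointly distributed with $Y$; classes may overlap. Write $b^l$ for the class frequencies, $\mu^l$ for the class laws, $m^l$ for their denoisers and $a^l(z,t)$ for the posterior class probabilities. Then $m_\mu=\sum_la^lm^l$. The three samplers choose $u_i$ in (1) as follows, with all functions evaluated at $(Z_i,i\Delta)$.

- **DDPM** uses an unconditional network: $u_i=\hat m$.
- **FC** draws $l\sim b$ once and uses $u_i=\hat m^l$.
- **LD** draws $l_i\sim a$ at each step and uses $u_i=\hat m^{l_i}$.

FC receives the exact $b$ and LD receives the exact $a$.

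## 3 METHOD

We work under two assumptions.

**Assumption 1** *The data have bounded support, except in Proposition 2.*

**Assumption 2** *Each network is $\eta$-accurate: its Euclidean distance from the function it estimates is at most $\eta$ for all $z\in\mathbb R^d$ and $t\ge0$.*

Assumption 2 is stronger than the usual mean-square assumption, which makes the impossibility results stronger. An algorithm may query any input, however atypical, and trust the answer. The error per coordinate is $\varepsilon=\eta/\sqrt d$.

### 3.1 WHAT AN UNCONDITIONAL DENOISER DOES NOT DETERMINE

Let $d=2n$ and view $\mathbb R^d$ as $n$ planes. For an integer $p$ and $0\le s\le\frac12$, let $\rho_s$ be the law of $n$ independent points on the unit circle, each with density

$$h_s(\theta)=1+s\cos p\theta+\tfrac14s^2\cos2p\theta\tag{2}$$

relative to the uniform law. For an integer $J$, put $q=d^{1/(2J)}$ and $s_k=\frac12q^{k-J}$ for $1\le k\le J$. Define

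$$\mu_w\ \propto\ w\,\rho_0+\frac1d\sum_{k=1}^{J-1}\rho_{s_k}+\rho_{1/2},\qquad 0\le w\le d.\tag{3}$$

The middle components have total mass $O(1/d)$. As $w$ varies, the share of $\rho_0$ ranges from $0$ to $1-O(1/d)$.

**Proposition 1** *Fix $0<\gamma<\frac12$ and an integer $r\ge1$. Take $p=\lceil2r/\gamma\rceil+1$ and $J=\lceil2/\gamma\rceil$. For all sufficiently large even $d$, all $w\in[0,d]$ and all $1\le j\le r$,*

$$\sup_{z,t}\big|m^{[j]}_{\mu_w}(z,t)-m^{[j]}_{\mu_0}(z,t)\big|\le d^\gamma,\qquad\text{while}\qquad W_1(\mu_0,\mu_d)\ge\frac{\sqrt d}{8p}.$$

The difficulty is the supremum. Reweighting two separated components normally moves the boundary between them, and near that boundary the denoiser changes by order $\sqrt d$. The middle components in (3) prevent this. Wherever the denoisers of $\rho_0$ and another component disagree substantially, an intermediate component is much more likely than at least one of the two. This requires the log-likelihood to be strongly concave in $s$ at every informative input, which the second harmonic in (2) ensures.

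The moments of $\mu_0$ are accurate networks for both $\mu_0$ and $\mu_d$. The triangle inequality therefore gives the following.

**Corollary 1** *Any algorithm whose only access to the data is through $d^\gamma$-accurate networks for $m^{[1]},\dots,m^{[r]}$ has worst-case $W_1$ error at least $\sqrt d/(16p)$ on $\{\mu_0,\mu_d\}$, regardless of its number of queries.*

This covers stochastic and deterministic solvers, learned diagonal variances (Bao et al., 2022a) and kernels fitted to coordinatewise third moments (Guo et al., 2024). The same mechanism works for more familiar data.

**Proposition 2** *With $\gamma$ and $J$ as above, replace $\rho_s$ in (3) by $\mathcal N(0,(1+s)I)$. For all sufficiently large $d$ and all $w\in[0,d]$, we have $\sup_{z,t}|m_{\mu_w}-m_{\mu_0}|\le d^{1/4+\gamma}$, while $W_1(\mu_0,\mu_d)\ge\sqrt d/5$.*

A separation remains when there are no light components and the class frequencies are known. For $\omega\in[0,2\pi)^n$, let $\rho_{s,\omega}$ be $\rho_s$ with its $i$-th circle rotated by $\omega_i$. Put $\nu_\omega=\frac12\rho_0+\frac12\rho_{1/2,\omega}$.

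**Proposition 3** *Fix $0<\gamma<\frac12$ and $p=\lceil2/\gamma\rceil+1$. There is $c=c(\gamma)>0$ such that, for all even $d$ and $0<\varepsilon<1$, the following holds. Any adaptive randomized algorithm that makes at most $c\,\varepsilon\exp(c\,\varepsilon^{2+\gamma}d)$ queries to an $\varepsilon\sqrt d$-accurate unconditional denoiser has worst-case $W_1$ error at least $c\sqrt d$ on the family $\{\nu_\omega\}$.*

The bound is exponential in $d$ for constant $\varepsilon$, and superpolynomial for $\varepsilon\ge d^{-1/2+\gamma}$.

### 3.2 FIXING THE LABEL

A law $\nu$ satisfies Talagrand's inequality $T_2(C)$ if $W_2^2(\nu',\nu)\le2C\,\mathrm{KL}(\nu'\|\nu)$ for all $\nu'$. The next estimate uses standard tools. For FC it needs regularity only of the individual classes.

**Proposition 4** *DDPM with an $\eta$-accurate network for $\nu$ has an output law $\hat\nu$ satisfying*

$$\mathrm{KL}(\hat\nu\,\|\,\nu*\mathcal N_\Gamma)\le\frac{\Gamma\eta^2}2+\frac{\Gamma^2}{4T}\sup_{z,t}\|\Sigma_\nu\|_F^2 .\tag{4}$$

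*If every class is $\Lambda$-smooth and every $\mu^l*\mathcal N_\Gamma$ satisfies $T_2(C)$, then FC with $\eta$-accurate networks has an output law $\hat\mu$ satisfying*

$$W_2^2(\hat\mu,\mu*\mathcal N_\Gamma)\le C\Big(\Gamma\eta^2+\frac{\Lambda^2\Gamma^2d}{2T}\Big).\tag{5}$$

*For $\Lambda$-smooth classes, $C=e^{2\Lambda\Gamma}/\Gamma$ is always admissible.*

Partition $\mu_w$ into $\rho_{1/2}$ and the rest, and partition $\nu_\omega$ into its two components.

**Corollary 2** *Fix $0<\varepsilon<1$, $\Gamma=1/\varepsilon$ and $T\ge\varepsilon^{-3}$. For $d$ sufficiently large in terms of $\varepsilon$ and $\gamma$, FC with these two classes and $\varepsilon\sqrt d$-accurate networks has $W_2$ error at most $6\sqrt{\varepsilon d}$ on every $\mu_w$ of Proposition 1 and every $\nu_\omega$.*

For a sufficiently small fixed target error per coordinate, one label therefore raises the tolerated network error from below $d^\gamma$ to order $\sqrt d$. There is no room for a larger exponent. On data in the ball of radius $\sqrt d$, an error of $\sqrt d$ allows every network to vanish, while a constant error is always tolerated without labels.

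**Corollary 3** *Let $\mu$ be supported in the ball of radius $\sqrt d$, and let $0<\delta<1$. With $\eta\le\delta^3$, $\Gamma=\delta^{-2}$ and $T$ sufficiently large, the output of DDPM, projected onto that ball, has $W_2$ error at most $3\delta\sqrt d$.*

### 3.3 REDRAWING THE LABEL

**Proposition 5** *Suppose $|Y|\le R$. Take any partition and any $\eta$-accurate unconditional network $\hat m=m_\mu+e$. The networks $\hat m^l=m^l+e$ are $\eta$-accurate. The KL divergence from the output of LD with these networks to that of DDPM with $\hat m$ is at most $8R^4\Gamma^2/T$.*

Apply this with $e=m_{\mu_0}-m_{\mu_d}$, and use (4) and Pinsker's inequality.

**Corollary 4** *For every partition of the law $\mu_d$ in Proposition 1, there are $d^\gamma$-accurate class networks with which the output of LD converges in total variation to $\mu_0*\mathcal N_\Gamma$ as $T\to\infty$.*

For the binary partition above, these same networks make FC succeed and LD fail, although LD has an exact label model.

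### 3.4 WHICH CLASSES NEED A LABEL

We now consider arbitrary smooth classes and the continuous unconditional sampler

$$dZ_t=\hat m(Z_t,t)\,dt+dW_t,\qquad Z_0=0,\tag{6}$$

with output $Z_\Gamma/\Gamma$. For Lipschitz $\hat m$ this is the small-step limit of DDPM, and hence of LD with the networks of Proposition 5.

**Proposition 6** *Let $\mu=\frac12(\mu^1+\mu^2)$, where both classes are $\Lambda$-smooth and $\Lambda\ge1$. Let $G$ be the distance between the class means.*

*(a) For $0<\delta<1$, there is a Lipschitz $\eta$-accurate network with*

$$\eta^2=G^2+20\Lambda\sqrt d\,\log\frac{1+\Lambda\Gamma\sqrt d}{\delta}$$

*for which the output of (6) is within $\delta$ of $\mu^1*\mathcal N_\Gamma$ in total variation.*

*(b) If $G>0$ and $\eta\le G/(32\sqrt{\Lambda\Gamma})$, every $\eta$-accurate network satisfies*

$$\Big|\mathbb E\,a^2(Z_\Gamma,\Gamma)-\frac12\Big|\le\frac{16\eta}G+3e^{-G^2/(1000\Lambda)} .$$

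Here $a^2$ is the posterior probability of class 2, so (b) says that the exact classifier finds nearly the correct proportions in the output. Fix $\Lambda$, $\Gamma$ and $\delta$, and suppose the classes are distinguishable at the final noise level. When $G\gg d^{1/4}\sqrt{\log d}$, the error needed to lose a class is of order $G$. When the means coincide, an error of $\tilde O(d^{1/4})$ always suffices. By (5), FC tolerates an error of order $\sqrt d$ in both cases.

## 4 COMPARISON WITH REPORTED EXPERIMENTS

We ran no new experiments. Two observations in the DC-DPM paper agree with these results. First, FC has a lower FID than LD throughout its Tables 1–3, including at 1000 steps, while LD usually wins on its two-dimensional datasets. Our separation persists as the step size vanishes and grows with dimension. Second, its ablation finds semantic labels more useful than k-means labels on pixels. K-means seeks classes with distant means, whose proportions Proposition 6(b) suggests are already stable. These comparisons are qualitative, since we do not show that training produces worst-case errors.

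## 5 RELATED WORK

Bao et al. (2022b) explain the benefit of conditioning through model expressivity, assuming that each class is easier to fit. Our comparison gives conditional and unconditional networks the same accuracy.

Score matching at one noise level is known to be insensitive to mixture weights (Wenliang & Kanagawa, 2020; Koehler et al., 2023). Using many noise levels is the standard remedy (Song & Ermon, 2019), and Dennehy et al. (2026) quantify its effect for Gaussian mixtures. Propositions 1 and 2 show that this remedy can fail at vanishing per-coordinate error, even with uniform accuracy.

Xun & Price (2026) and Chen et al. (2026) prove polynomial query lower bounds for diffusion sampling. The latter paper and Giapitzakis et al. (2026) also give bounds for unlimited queries. These works concern mean-square score error and total variation or Hellinger distance. Our lower bounds hold under uniform error and exclude even a small Wasserstein error per coordinate. Hiding one component behind another appears in Ge et al. (2018), for queries to the unsmoothed density. Hiding by moment matching appears in Diakonikolas et al. (2017).

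Wasserstein bounds for regular targets are given by Koike (2026) and Stéphanovitch (2026), and reverse KL bounds by Yang & Wibisono (2022). Proposition 4 is an elementary bound of this kind. The new results are the impossibility theorems, the resulting separations and Proposition 6.

## 6 CONCLUSION

A partition can supply information that no algorithm can recover from a uniformly accurate unconditional denoiser. On our examples, one fixed label raises the tolerated error by a factor of order $d^{1/2-\gamma}$, and redrawing the label gives up that gain as the steps shrink. For two smooth classes, the distance between their means determines when this protection is needed. It remains open how closely the errors of trained networks approach the worst case.

# A PROOFS

Since $\sqrt x\,e^{-x}$ decreases for $x\ge\frac12$,

$$\sqrt x\,\min\{1,e^{A-x}\}\le\sqrt A\qquad(x\ge0,\ A\ge\tfrac12).\tag{7}$$

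## A.1 PROOF OF PROPOSITION 1

**Lemma 1** *Let $d\ge2$ and $0<s_1<\dots<s_J$, with $2\le s_k/s_{k-1}\le q$ for $k\ge2$. Let $\ell>0$ satisfy $\ell(0)=1$ and $(\log\ell)''\le-\kappa\le0$ on $[0,s_J]$. For $w\in[0,d]$ and $v_k\in[1/d,1]$, put*

$$V=\sum_{k=1}^Jv_k\ell(s_k),\qquad \pi=\frac w{w+V},\qquad \pi_k=\frac{v_k\ell(s_k)}V .$$

*Then $\pi\pi_ks_k\sqrt\kappa\le\sqrt{8q\log d}$ for every $k\ge2$.*

*Proof.* Put $\theta=s_{k-1}/s_k\in[1/q,1/2]$. Strong concavity gives

$$\log\ell(s_{k-1})\ge\theta\log\ell(s_k)+\tfrac\kappa2\theta(1-\theta)s_k^2\ge\theta\log\ell(s_k)+\frac{\kappa s_k^2}{4q}.$$

Since $\pi,\pi_k\le1$ and $V\ge\ell(s_{k-1})/d$,

$$\pi\pi_k\le\pi^{1-\theta}\pi_k^\theta\le\frac{w^{1-\theta}\ell(s_k)^\theta}V\le d^2e^{-\kappa s_k^2/(4q)}.$$

Apply (7) with $x=\kappa s_k^2/(4q)$ and $A=2\log d$. $\square$

**Lemma 2** *Let $1\le j\le r<p$. Fix $t$ and $z=(z_1,\dots,z_n)\in(\mathbb R^2)^n$. Put*

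$$S=\sum_i\min\{1,|z_i|\}^{2p},\qquad \ell(s)=e^{F_{\rho_s}(z,t)-F_{\rho_0}(z,t)}.$$

*There is $c_p>0$, depending only on $p$, such that for $0\le s\le\frac12$,*

$$(\log\ell)''(s)\le-c_pS,\qquad\big|m^{[j]}_{\rho_s}-m^{[j]}_{\rho_0}\big|\le6s\sqrt d\,(S/n)^{(1-r/p)/2}.\tag{8}$$

*Proof.* Consider one plane, with input $x(\cos\phi,\sin\phi)$, and let $\xi=\min\{1,x\}$. Under the uniform prior, the posterior density is proportional to $e^{x\cos(\theta-\phi)}$ for every $t$. Denote its expectation by $\langle\cdot\rangle$. For $k\ge0$,

$$\langle e^{\mathrm ik\theta}\rangle=R_ke^{\mathrm ik\phi},\qquad R_k=\frac{I_k(x)}{I_0(x)},\qquad I_k(x)=\sum_{i\ge0}\frac{(x/2)^{2i+k}}{i!\,(i+k)!}.$$

We use three facts.

- $R_k\le\xi^k$. This follows from the series and from $R_k\le1$.
- $R_{2p}\ge10c_p\xi^{2p}$ for some $c_p>0$. The ratio $R_{2p}/\xi^{2p}$ is positive and continuous on $(0,\infty)$, with positive limits at both ends.
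- $R_{2p}\le R_p^2$. The sequence $e^{-x}I_{|k|}(x)$ is the law of the difference of two independent Poisson variables of mean $x/2$. It is log-concave, being a convolution of log-concave sequences.

This plane contributes to $\ell$ the factor

$$u(s)=\langle h_s\rangle=1+sA+s^2B,\qquad A=R_p\cos p\phi,\quad B=\tfrac14R_{2p}\cos2p\phi .$$

Both $h_s$ and $u$ lie in $[7/16,25/16]$. Direct calculation gives

$$u'^2-uu''=A^2-2B+2sAB+2s^2B^2,$$

$$A^2-2B=(R_p^2-R_{2p})\cos^2p\phi+\tfrac12R_{2p}\ge\tfrac12R_{2p}.$$

Since $|2sAB|\le R_{2p}/4$, we obtain $-(\log u)''\ge R_{2p}/(4u^2)\ge c_p\xi^{2p}$. Summing over the planes proves the first bound.

Next let $\varphi$ be $\cos^j\theta$ or $\sin^j\theta$. Its Fourier frequencies have absolute value at most $r$, and its coefficients have absolute sum 1. Hence both $|\langle\varphi(h_s-1)\rangle|$ and $|\langle\varphi\rangle\langle h_s-1\rangle|$ are at most $\frac98s\,\xi^{p-r}$. Dividing by $u\ge7/16$,

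$$\left|\frac{\langle\varphi h_s\rangle}{\langle h_s\rangle}-\langle\varphi\rangle\right|\le6s\,\xi^{p-r}.$$

Sum the squares over the two coordinates of every plane. Hölder's inequality gives $\sum_i\xi_i^{2(p-r)}\le n(S/n)^{1-r/p}$, which proves the second bound. $\square$

*Proof of Proposition 1.* Take $d$ large enough that $q\ge2$. Fix $(z,t)$ and use Lemma 1 with the weights in (3) and $\kappa=c_pS$. Bayes' rule gives

$$m^{[j]}_{\mu_w}-m^{[j]}_{\mu_0}=\sum_{k=1}^J\pi\pi_k\big(m^{[j]}_{\rho_0}-m^{[j]}_{\rho_{s_k}}\big).\tag{9}$$

By (8), the $k$-th difference in parentheses has norm at most $9n^{r/(2p)}s_k(1+\sqrt S)$. We have $\sum_k\pi\pi_ks_k\le1$ and $s_1\sqrt S\le s_1\sqrt d\le q$. Lemma 1 handles $k\ge2$. The norm of (9) is therefore at most

$$9n^{r/(2p)}\Big(1+q+J\sqrt{8q\log d/c_p}\Big)=O\big(d^{\gamma/2}\sqrt{\log d}\big),$$

uniformly in $z,t,w$. This is at most $d^\gamma$ for large $d$.

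For the distance, identify each plane with $\mathbb C$ and let $\Pi$ be projection onto the unit disc. Define

$$f_\omega(y)=n^{-1/2}\sum_i\mathrm{Re}\big(e^{-\mathrm ip\omega_i}\,\Pi(y_i)^p\big).\tag{10}$$

This function is $p$-Lipschitz, is bounded by $\sqrt n$, and has mean $s\sqrt n/2$ under $\rho_{s,\omega}$. Thus $f_0$ has mean $(1-o(1))\sqrt n/4$ under $\mu_0$ and $o(\sqrt n)$ under $\mu_d$. Kantorovich duality gives $W_1\ge\sqrt d/(8p)$ for large $d$. $\square$

## A.2 PROOF OF PROPOSITION 2

Take $d$ large enough that $q\ge3$. Fix $(z,t)$ and put

$$\tau=\frac t{1+t},\qquad x=\frac z{1+t},\qquad \bar s=\frac s{1+\tau s}\in[\tfrac23s,s].$$

As a function of $\bar s$, the likelihood of $\mathcal N(0,(1+s)I)$ relative to $\mathcal N(0,I)$ satisfies

$$\log\ell(\bar s)=\tfrac12\bar s|x|^2+\tfrac d2\log(1-\tau\bar s).$$

The two denoisers differ by $\bar sx/(1+t)$. Consecutive ratios of the $\bar s_k$ lie in $[2,q]$, so Lemma 1 applies with $\kappa=d\tau^2/2$. Put $y_k=\pi\pi_k\bar s_k$ and $X=(|x|^2-2d\tau)_+$. By (9),

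$$|m_{\mu_w}-m_{\mu_0}|\le\pi\sqrt X+\sum_ky_k\sqrt{2d\tau}.$$

If $X>0$, then $\log\ell(\bar s_1)\ge\bar s_1X/2$, so $\pi\le\min\{1,d^2e^{-\bar s_1X/2}\}$. Since $\bar s_1\ge d^{-1/2}$, (7) gives $\pi\sqrt X\le2d^{1/4}\sqrt{\log d}$.

The term $k=1$ is at most $q$. For $k\ge2$, Lemma 1 gives $y_k\tau\le4\sqrt{q\log d/d}$. Since $y_k\le1$,

$$y_k\sqrt{2d\tau}\le\sqrt{2dy_k\tau}\le3(qd\log d)^{1/4}.$$

The total is at most $d^{1/4+\gamma}$ for large $d$. Finally, the 1-Lipschitz function $|y|$ has mean $(1+o(1))\sqrt{3d/2}$ under $\mu_0$ and $(1+o(1))\sqrt d$ under $\mu_d$. $\square$

## A.3 PROOF OF PROPOSITION 3

Let $m_0=m_{\rho_0}$. For the instance $\nu_\omega$, let the network return $m_0$ wherever this is within $\varepsilon\sqrt d$ of the true denoiser, and the true denoiser elsewhere. This network is $\varepsilon\sqrt d$-accurate.

Draw $\omega$ uniformly and fix a query $(z,t)$. Let $\ell_\omega(s)$ be the likelihood of $\rho_{s,\omega}$ relative to $\rho_0$. Rotations preserve $S$ and $\rho_0$, so Lemma 2 applies with $r=1$. The posterior probability of the second class is at most $\min\{1,\sqrt{\ell_\omega(1/2)}\}$. Therefore

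$$|m_{\nu_\omega}-m_0|\le3\sqrt d\,(S/n)^{(1-1/p)/2}\min\{1,\sqrt{\ell_\omega(1/2)}\}.$$

If $S/n\le(\varepsilon/3)^{2p/(p-1)}$, the answer is always $m_0$. Otherwise $S\ge\frac d2(\varepsilon/3)^{2+\gamma}$. Strong concavity gives

$$\sqrt{\ell_\omega(1/2)}\le\ell_\omega(1/4)\,e^{-c_pS/32},$$

and $\mathbb E_\omega\ell_\omega(1/4)=1$. By Markov's inequality, the answer differs from $m_0$ with probability at most $(3/\varepsilon)\exp(-c'\varepsilon^{2+\gamma}d)$, where $c'=c'(\gamma)>0$.

Compare the algorithm with a reference run that uses the same internal randomness and always receives $m_0$. The reference queries and output are independent of $\omega$. For sufficiently small $c$, a union bound shows that the runs differ with probability at most $1/32$.

For every $y$, $\mathbb E_\omega f_\omega(y)=0$. Hence the mean of $f_\omega$ at the actual output, averaged over $\omega$, is at most $\sqrt n/16$. Its mean under $\nu_\omega$ is $\sqrt n/8$. Some $\omega$ therefore has $W_1$ error at least $\sqrt n/(16p)$. $\square$

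## A.4 PROOFS OF PROPOSITION 4 AND COROLLARIES 2 AND 3

Direct differentiation gives $\partial_tF+\frac12\mathrm{tr}\,\Sigma+\frac12|m|^2=0$. Along any process $dZ=u\,dt+dW$, Itô's formula then gives the identities of stochastic localization (Eldan, 2013):

$$dF=\langle m,dZ\rangle-\tfrac12|m|^2dt,\qquad dm=\Sigma\,(dZ-m\,dt).\tag{11}$$

Under Assumptions 1 and 2, the functions $m$, $\Sigma$ and the drifts used below are bounded.

*Proof of Proposition 4.* Interpolate (1) using a drift $u$ that is constant on each step. The true law of $Z_\Gamma$ has density $e^{F_\nu(\cdot,\Gamma)}$ relative to $\mathcal N(0,\Gamma I)$. The chain rule for KL divergence and (11) give

$$\mathrm{KL}(\hat\nu\|\nu*\mathcal N_\Gamma)\le\tfrac12\mathbb E\!\int_0^\Gamma|u|^2dt-\mathbb EF_\nu(Z_\Gamma,\Gamma)=\tfrac12\mathbb E\!\int_0^\Gamma|u-m|^2dt .$$

At the start of a step, $|u-m|^2\le\eta^2$. During the step, its drift is

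$$\|\Sigma\|_F^2-2(u-m)^\top\Sigma(u-m)\le\|\Sigma\|_F^2.$$

Integration proves (4). Apply (4) to each class, use $\|\Sigma\|_F^2\le\Lambda^2d$ and $T_2(C)$, and mix the class couplings. This proves (5).

The last claim follows from the Girsanov coupling of Djellout et al. (2004). Any law at KL divergence $K$ from the true law of $Z_\Gamma$ is obtained by adding to $m$ a drift $v$ with $\frac12\mathbb E\int|v|^2dt=K$. Drive the two processes by the same Brownian motion. Grönwall's inequality bounds their final distance by $e^{\Lambda\Gamma}\int|v|\,dt$. After division by $\Gamma$, Cauchy–Schwarz gives $W_2^2\le2e^{2\Lambda\Gamma}K/\Gamma$. $\square$

*Proof of Corollary 2.* Every $\rho_{s,\omega}$ is 1-smooth, because its posteriors are products of laws on unit circles. We use the following facts about the log-Sobolev inequality $\mathrm{Ent}(f^2)\le2C\,\mathbb E|\nabla f|^2$ (Bakry et al., 2014).

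- The uniform law on the unit circle has $C=1$, and $\mathcal N_\Gamma$ has $C=1/\Gamma$.
- Multiplying by a density $h$ multiplies $C$ by at most $\sup h/\inf h$.
- Products preserve $C$, and constants add under convolution.
- The inequality implies $T_2(C)$.

Since $25/7+1/\Gamma\le5$, every $\rho_{s,\omega}*\mathcal N_\Gamma$ satisfies $T_2(5)$. For classes of this form and any $\eta\le2\varepsilon\sqrt d$, (5) gives a distance of at most $\sqrt{22.5\,\varepsilon d}$ from the smoothed mixture. Smoothing adds at most $\sqrt{\varepsilon d}$. The total is below $5.75\sqrt{\varepsilon d}$, which settles $\nu_\omega$.

For $\mu_w$, one class is $\rho_{1/2}$ and the other mixes laws $\rho_s$ with $s\le1/(2q)$. By (8), the denoiser of the latter class is uniformly within $3\sqrt d/q$ of $m_{\rho_0}$. For large $d$, the networks are therefore $2\varepsilon\sqrt d$-accurate for the mixture in which that class is replaced by $\rho_0$. This replacement moves mass at most $J/d$ within a set of squared diameter $2d$. It costs at most $\sqrt{2J}\le\frac14\sqrt{\varepsilon d}$ in $W_2$. $\square$

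*Proof of Corollary 3.* Here $\|\Sigma\|_F\le\mathrm{tr}\,\Sigma\le d$. For large $T$, (4) and Pinsker's inequality bound the total variation distance from $\mu*\mathcal N_\Gamma$ by $\delta^2$. After projection, the two laws are within $2\delta\sqrt d$ in $W_2$. The projection of $\mu*\mathcal N_\Gamma$ is within $\delta\sqrt d$ of $\mu$. $\square$

## A.5 PROOF OF PROPOSITION 5

Fix the current state, and let $l,l'$ be independent draws from $a$. The LD kernel is a mixture of translates of the DDPM kernel by $\Delta(m^l-m_\mu)$. A Gaussian integral gives

$$1+\chi^2(\mathrm{LD}\,\|\,\mathrm{DDPM})=\mathbb E\,e^X,\qquad X=\Delta\langle m^l-m_\mu,\ m^{l'}-m_\mu\rangle .$$

We have $\mathbb EX=0$ and $|X|\le4R^2\Delta$. By $\mathrm{KL}\le\log(1+\chi^2)$ and Hoeffding's lemma, one step contributes at most $8R^4\Delta^2$. Sum over the $T$ steps and apply data processing. $\square$

## A.6 PROOF OF PROPOSITION 6

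Let $\Sigma_l$ be the posterior covariance of class $l$. Put

$$D=F_{\mu^2}-F_{\mu^1},\quad a=\frac{e^D}{1+e^D},\quad v=m^2-m^1,\quad g=|v|^2,\quad A=\Sigma_2-\Sigma_1 .$$

Then $m_\mu-m^1=av$ and $\|A\|_{\rm op}\le\Lambda$. Initially $D=0$ and $|v|=G$. Along $dZ=u\,dt+dW$, (11) gives

$$\begin{aligned}dD&=\langle v,dW\rangle+\big(\langle v,u-m^1\rangle-g/2\big)dt,\\ dv&=A\,dW+\big(\Sigma_2(u-m^2)-\Sigma_1(u-m^1)\big)dt.\end{aligned}\tag{12}$$

**Part (a).** First take $u=m^1$, whose output law is exactly $\mu^1*\mathcal N_\Gamma$. Then $e^D$ is a nonnegative local martingale, so $\mathbb Ee^{D/2}\le1$. The drift of $g$ is $\|A\|_F^2-2v^\top\Sigma_2v\le\Lambda^2d$.

Set $g_0=\Lambda\sqrt d$, $\lambda=1/(20g_0)$ and $V=e^{D/2+\lambda g}$. Since $2\lambda\Lambda\le0.1$, the drift of $V$ is at most

$$V\Big(-\frac g4+\lambda\Lambda^2d+\frac12\Big|\frac v2+2\lambda Av\Big|^2\Big)\le V\,\frac{g_0-g}{20}\le g_0e^{D/2}.$$

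Let $K=e^{\lambda G^2}(1+g_0\Gamma)/\delta$. Stopping when $V$ reaches $K$ gives

$$\mathbb P\Big(\sup_{t\le\Gamma}V_t\ge K\Big)\le\frac{e^{\lambda G^2}+g_0\Gamma}K\le\delta .$$

Outside this event, $a\le\min\{1,e^{D/2}\}\le\min\{1,Ke^{-\lambda g}\}$ at all times. By (7),

$$|m_\mu-m^1|^2=a^2g\le\lambda^{-1}\log K=\eta^2.$$

Now define $\hat m=m_\mu+\Pi_\eta(m^1-m_\mu)$, where $\Pi_\eta$ projects onto the ball of radius $\eta$. This network is $\eta$-accurate, and it is Lipschitz because the support is bounded. With probability at least $1-\delta$, the solution of (6) coincides with the class 1 process driven by the same noise.

**Part (b).** Now $u=m_\mu+e$ with $|e|\le\eta$. Put $t_1=(\log2)/\Lambda\le\Gamma$ and $\zeta=e^{-G^2/(1000\Lambda)}$. Let $\tau$ be the first time that $|v|\le G/4$.

*The class denoisers stay apart until $t_1$.* By (12), the drift of $v$ has norm at most $\Lambda(|v|+\eta)$. The norm is convex, so for $t\le\tau\wedge t_1$ Itô's formula gives

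$$e^{\Lambda t}|v_t|\ge G-\eta+N_t,$$

where $N$ is a martingale with quadratic variation at most $3\Lambda/2$. If $\tau\le t_1$, then $N_\tau\le-G/4$. The exponential martingale inequality yields $\mathbb P(\tau\le t_1)\le e^{-G^2/(48\Lambda)}\le\zeta$.

*The class is chosen with little bias.* Let $\psi=\sqrt{a(1-a)}$. From (12),

$$da=\psi^2\langle v,dW+e\,dt\rangle,\qquad d\psi=\tfrac{1-2a}2\,\psi\,\langle v,dW+e\,dt\rangle-\tfrac g8\,\psi\,dt .$$

The drift of $\psi$ is at most $\psi(\eta|v|/2-g/8)$. This is always at most $\eta^2\psi/2$. Before $\tau$ we have $|v|\ge G/4\ge8\eta$, so the drift is at most $-g\psi/16$. Since $\psi_0=\frac12$,

$$\mathbb E\int_0^{\tau\wedge t_1}g\psi\,dt\le8,\qquad\mathbb E[\psi_{t_1};\tau>t_1]\le\tfrac12e^{-G^2t_1/256}.$$

Using $\psi\le\frac12$ and $|v|\le4g/G$ before $\tau$,

$$\Big|\mathbb Ea_{\tau\wedge t_1}-\frac12\Big|\le\eta\,\mathbb E\int_0^{\tau\wedge t_1}\psi^2|v|\,dt\le\frac{16\eta}G .$$

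*The choice persists.* The process $e^{-\eta^2t/2}\psi_t$ is a nonnegative supermartingale, and $\eta^2\Gamma/2\le G^2/(2048\Lambda)$. Hence

$$\mathbb P\Big(\tau>t_1,\ \sup_{t_1\le t\le\Gamma}\psi_t\ge\zeta/2\Big)\le\zeta^{-1}e^{\eta^2\Gamma/2-G^2t_1/256}\le\zeta .$$

If $\tau>t_1$ and this supremum is below $\zeta/2$, then $a$ does not cross $\frac12$ on $[t_1,\Gamma]$, and $\min\{a,1-a\}\le2\psi^2\le\zeta$ there. In that case $|a_\Gamma-a_{t_1}|\le\zeta$. Adding the two exceptional probabilities gives $\mathbb E|a_\Gamma-a_{\tau\wedge t_1}|\le3\zeta$, which completes the proof. $\square$
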